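\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.8cm]{geometry}
\usepackage{hyperref}

\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cC}{\mathcal{C}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}[Proposition]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Proposition]{Definition}
\newtheorem{Remark}[Proposition]{Remark}

\title{Synchronization and Limit Cycles in Integrate and Fire\\ Neural Networks: a Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Catsigeras and Guiraud on networks of identical leaky integrate and fire neurons. If the network obeys Dale's principle, contains an inhibitory neuron, and has strong enough interactions and a weak enough external current, then its stable orbits are attracted by countably many limit cycles. The proof rests on two facts: the limit set of a stable point is stable and is mapped onto itself, and a compact set mapped onto itself by a local contraction is finite. These facts also give their theorem on piecewise contractive maps, with its finiteness criterion, on any compact metric space. When all the weights are positive, we count the spikes received by one neuron and obtain global synchronization of $n\geq 2\lceil\theta/m\rceil-1$ neurons, where $\theta$ is the threshold and $m$ the smallest weight. This replaces a quadratic bound and is optimal in terms of $\theta$ and $m$.
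\end{abstract}

\section{Introduction}

In a pulse-coupled system the units evolve independently, except at the instants when one of them crosses a threshold and kicks the others. A basic example is the leaky integrate and fire (IF) network
\begin{equation}\label{model}
\dot V_k=-\gamma(V_k-\beta)+\sum_{j\neq k}H_{jk}\,\delta(t-t_j),\qquad k=1,\dots,n,
\end{equation}
where $t_j$ runs over the times at which the potential $V_j$ reaches the threshold $\theta$ and is reset to $0$. Its return map is discontinuous in general, so contraction alone does not settle what the orbits do.

Mirollo and Strogatz \cite{MS} showed that equal excitatory weights synchronize almost every orbit. Convergence to periodic patterns was studied by Jin \cite{Jin} for networks dominated by inhibition, and by Cessac \cite{Ce} in discrete time. Catsigeras and Guiraud \cite{CG} treated (\ref{model}) with unequal weights of both signs. Our purpose is to simplify the proof of their main result \cite[Theorem 1]{CG}. Here is a short version of it, with an improved bound in part 1). The hypotheses are recalled in Sections \ref{secmodel} and \ref{seccontr}: (H1) and (H2) fix the firing rules, (H3) asks for strong weights and a moderate current, and (H4) is Dale's principle.

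\begin{Theorem}\label{main}
1) Assume (H1), and let all the weights be positive, with minimum $m$. If $n\geq2\lceil\theta/m\rceil-1$, every orbit becomes synchronized and periodic in finite time.

\noindent 2) Assume (H1)--(H4), and let at least one neuron be inhibitory. Then each stable orbit of the return map is attracted by a limit cycle, and there are at most countably many of these cycles.
\end{Theorem}

Part 1) is detailed in Theorem \ref{sync}. The proof in \cite{CG} bounds the number of firing instants needed for every neuron to fire, and then finds a large group of simultaneous spikes by the pigeonhole principle. It requires $n\geq\lceil\theta/m\rceil^2$, and the extensions to non-identical cells \cite{Ca} and to noisy networks \cite{GT} have quadratic conditions too. We only look at the neuron that fires last.

Part 2) is detailed in Theorem \ref{network}, and its counterpart for general piecewise contractive maps \cite[Theorem 5]{CG} is Theorem \ref{general}. The original proof uses a uniform jump at the discontinuities to sort the stable points by the distance of their orbits to those discontinuities. For each distance it builds generations of \emph{atoms} indexed by itineraries, shows that the map eventually sends atoms into atoms, and applies Banach's theorem along cycles of atoms. Later periodicity theorems work with atoms \cite[Theorem 3.1]{CGMU}, or with a Markov partition and Banach's theorem \cite[Theorem 2.8]{JL}. They assume that the whole attractor avoids the discontinuities, which excludes the case of infinitely many cycles.

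We need no uniform jump, no itineraries and no fixed point theorem. Stability passes from a point to its limit set by the triangle inequality (Lemma \ref{limitset}). The map is therefore continuous at the points of this set and maps it \emph{onto} itself. Pushing forward one finite cover by small balls shows that the set is finite (Proposition \ref{cover}). The same proposition, applied to the union of the limit sets, gives the finiteness criterion. One more lemma, proved in the Appendix, removes the condition $H_{jk}\neq-\theta$, which is absent from \cite[Theorem 1]{CG} but is used in its proof.

The model, the notion of stability, and the contractive zone of Section \ref{seccontr} with its constants are due to \cite{CG}; we prove everything that we use about them. Periodic points of maps that contract small distances go back to Edelstein \cite{Ed}. The covering device is classical too: it is the one that shows a compact metric space with a positively expansive homeomorphism to be finite (see \cite{CK}). What we add is that stability allows it to be applied directly to the limit sets of a discontinuous map.

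\section{The integrate and fire network}\label{secmodel}

\subsection{The model}

Fix $n\geq2$, $I=\{1,\dots,n\}$, constants $\gamma>0$ and $\alpha<0<\theta<\beta$, and real weights $H_{jk}$ for $j\neq k$. Put $m=\min_{j\neq k}|H_{jk}|$. Neuron $j$ is \emph{excitatory} if $H_{jk}\geq0$ for all $k\neq j$, and \emph{inhibitory} if $H_{jk}\leq0$ for all $k\neq j$.

Between spikes, $\dot V_k=-\gamma(V_k-\beta)$. When some potential reaches $\theta$, a set $J$ of neurons fires, each of them once. We call $J$ a \emph{volley}. Its members are reset to $0$, and every other neuron $k$ receives $\sum_{j\in J}H_{jk}$. Two rules complete the model and are in force throughout.

\medskip
\noindent\textbf{(H1)} Potentials are cut off from below at $\alpha$.

\noindent\textbf{(H2)} A neuron joins a volley as soon as the positive inputs from that volley bring it to $\theta$, whatever the negative inputs may be.

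\medskip
\noindent When all the weights are positive, (H2) is just the threshold rule.

\subsection{The return map}

Give $Q=[\alpha,\theta]^n$ the supremum norm. For $\V\in Q$ let $M(\V)=\max_kV_k$, and let $J_0(\V)$ be the set of \emph{leaders}, the neurons with $V_k=M(\V)$. The leaders reach $\theta$ first, and at that moment neuron $k$ has potential
\begin{equation}\label{phi}
\Phi_k(\V)=\beta-(\beta-\theta)\,\frac{\beta-V_k}{\beta-M(\V)}.
\end{equation}
Thus $V_k\leq\Phi_k(\V)\leq\theta$, and $\Phi_k(\V)=\theta$ exactly for the leaders. Write $x^+=\max\{x,0\}$. The volley $J(\V)$ is obtained from $J=J_0(\V)$ by adding, as long as possible, a neuron $k\notin J$ with $\Phi_k(\V)+\sum_{j\in J}H_{jk}^+\geq\theta$. Consequently
\begin{equation}\label{below}
\Phi_k(\V)+\sum_{j\in J(\V)}H_{jk}^+<\theta\qquad\text{for all }k\notin J(\V),
\end{equation}
and $J(\V)=J_0(\V)$ when all the leaders are inhibitory.

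For each nonempty $A\subset I$ define a continuous map $g^A:Q\to\mathbb R^n$ by
\[
g^A_k(\V)=0\quad(k\in A),\qquad
g^A_k(\V)=\max\Big\{\alpha,\ \Phi_k(\V)+\sum_{j\in A}H_{jk}\Big\}\quad(k\notin A).
\]
The state just after the volley is $\rho(\V)=g^{J(\V)}(\V)$. It lies in the compact set
\[
\Sigma=\{\V\in Q:\ V_k=0\text{ for some }k\},
\]
and $\rho:\Sigma\to\Sigma$ is the \emph{return map}. Note that $\rho(\mathbf 0)=\mathbf 0$.

\section{Contraction of the return map}\label{seccontr}

Let $\epsilon$ be the positive root of
\begin{equation}\label{eps}
\epsilon\,(\beta-\theta+\epsilon)=(\beta-\theta)(\beta-\alpha).
\end{equation}
The remaining hypotheses of \cite{CG} are the following.

\medskip
\noindent\textbf{(H3)} $\beta<\frac12\big(\alpha+2\theta+\sqrt{\alpha^2+4\theta^2}\big)$ and $m>\epsilon$.

\noindent\textbf{(H4)} Every neuron is excitatory or inhibitory.

\medskip
\noindent The first inequality in (H3) amounts to $(\beta-\theta)(\beta-\alpha)<\theta\beta$, that is, to $\epsilon<\theta$. So (H3) says that $c:=\max\{0,\theta-m\}$ is smaller than $\bar c:=\theta-\epsilon$. Fix $s\in(c,\bar c)$ and write $\cC_r=\{\V\in\Sigma:M(\V)\leq r\}$. Then $\cC_s$ is a neighborhood of $\cC_c$ in $\Sigma$.

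\begin{Proposition}\label{zone}
Assume (H3) and (H4), and let some neuron be inhibitory.

\noindent i) There is $\lambda\in(0,1)$ such that every $g^A$ is $\lambda$-Lipschitz on $\cC_s$.

\noindent ii) If $\V\in\cC_{\bar c}$ has an excitatory leader, then $J(\V)=I$.

\noindent iii) $\rho(\cC_{\bar c})\subset\cC_c$, and every orbit enters $\cC_c$ and stays there.
\end{Proposition}

\begin{proof}
i) By (\ref{phi}),
\[
\Phi_k(\V)-\Phi_k(\W)=\frac{\beta-\theta}{\beta-M(\W)}\Big(V_k-W_k+\frac{\beta-V_k}{\beta-M(\V)}\big(M(\W)-M(\V)\big)\Big).
\]
Since $M$ and $\max\{\alpha,\cdot\}$ are $1$-Lipschitz, we can take, using (\ref{eps}),
\[
\lambda=\frac{\beta-\theta}{\beta-s}+\frac{(\beta-\theta)(\beta-\alpha)}{(\beta-s)^2}<\frac{\beta-\theta}{\beta-\bar c}+\frac{\epsilon}{\beta-\bar c}=1 .
\]

ii) By (\ref{phi}) and (\ref{eps}), $\Phi_k(\V)\geq\beta-\epsilon>\theta-m$ for all $k$. One excitatory spike thus makes every neuron fire.

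iii) If $J(\V)$ contains an inhibitory neuron, then $\rho(\V)\in\cC_c$: by (\ref{below}), a neuron that does not fire is below $\theta$ after its positive inputs, and it then loses at least $m$ or is cut off at $\alpha$. By ii), this applies to every $\V\in\cC_{\bar c}$. It also applies to some point of every orbit. Otherwise an inhibitory neuron would never be reset and would gain at least $m$ at each volley.
\end{proof}

The phase space used in \cite[Section 5]{CG} is $\Sigma^*=\overline{\rho(\cC_{\bar c})}$. By iii), it is contained in $\cC_c$, satisfies $\rho(\Sigma^*)\subset\Sigma^*$, and is entered by every orbit.

\section{Synchronization of excitatory networks}

In this section all the weights are positive, (H3) is not assumed, and $p=\lceil\theta/m\rceil$.

\begin{Theorem}\label{sync}
If all the weights are positive and $n\geq2p-1$, then from any initial state in $Q$ all the neurons fire together at a time not exceeding $\frac1\gamma\ln\frac{\beta-\alpha}{\beta-\theta}$. From then on their potentials are equal and periodic.
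\end{Theorem}

\begin{proof}
A nonnegative potential stays nonnegative. A negative one rises at least as fast as under the free flow, and each volley resets it or adds at least $m$ to it. So all potentials are nonnegative after finitely many volleys, at a time $t_0\leq\frac1\gamma\ln\frac{\beta-\alpha}{\beta}$. We count only the volleys that follow. Since $pm\geq\theta$, (\ref{below}) shows that
\begin{equation}\label{budget}
\text{no neuron can receive $p$ spikes without firing.}
\end{equation}
In particular every neuron fires. Let $k$ be one whose first spike comes last, and let $J$ be the volley containing that spike. Every neuron outside $J$ has fired earlier, so (\ref{budget}) applied to $k$ gives $n-\#J\leq p-1$. Hence $\#J\geq p$, and (\ref{budget}) gives $J=I$.

Since $V_k(t_0)\geq0$, this volley occurs by the time $t_0+\frac1\gamma\ln\frac{\beta}{\beta-\theta}$. It leaves the network at the fixed point $\mathbf 0$ of $\rho$.
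\end{proof}

As $p^2\geq2p-1$, this contains \cite[Theorem 4]{CG}, whose bound on the time is ours plus $\frac p\gamma\ln\frac{\beta}{\beta-\theta}$. (Under a quadratic condition on $n$, a time bound independent of the weights appears in \cite[Theorem 3.6]{Ca}.)

\begin{Remark}\label{sharp}
The two-cluster example of \cite[Section 4]{CG} shows that $2p-1$ cannot be lowered. If $2\leq n\leq2p-2$, split $I$ into two groups of sizes $1\leq n_1\leq n_2\leq p-1$. Put $H=n_2m<\theta$, and $H_{jk}=H/n_i$ for $j$ in group $i$. The smallest weight is then $m$. The function $\psi(v)=\beta-\frac{\beta(\beta-\theta)}{\beta-v}+H$ satisfies $\psi(0)>0$ and $\psi(\theta)<\theta$, so it fixes some $v\in(0,\theta)$. If one group is at $v$ and the other at $0$, then $\rho$ exchanges the two values, and the network never synchronizes.
\end{Remark}

\section{Asymptotic dynamics in the presence of inhibition}

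All statements about the network in this section assume (H1)--(H4) and at least one inhibitory neuron.

\subsection{Continuity of the return map in the contractive zone}

Call $\V\in\Sigma$ a \emph{tie} if it has two or more leaders and at least one of them is inhibitory. The ties form a closed set $T$. The boundary set $\partial\mathcal P^*$ described in \cite[Section 5.1]{CG} is $T\cap\Sigma^*$.

\begin{Lemma}\label{ties}
i) The function $J$ is constant near each point of $\cC_c\setminus T$.

\noindent ii) If no weight equals $-\theta$, then $\rho:\Sigma\to\Sigma$ is discontinuous at each point of $T$.
\end{Lemma}

\begin{proof}
i) For $\W$ near $\V$ we have $J_0(\W)\subset J_0(\V)$. If $\V\in\cC_c\setminus T$, there are two cases. Either its only leader is an inhibitory neuron $i$, and $J(\W)=\{i\}$. Or all its leaders are excitatory, and $J(\W)=I$ by Proposition \ref{zone} ii).

ii) Let $i\neq j$ be leaders of $\V$, with $i$ inhibitory. Lower slightly all the leaders except $i$. The new state $\W$ still has a zero coordinate, and $J(\W)=\{i\}$. As $\W\to\V$ we get $\rho_j(\W)\to\max\{\alpha,\theta+H_{ij}\}\neq0=\rho_j(\V)$.
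\end{proof}

The corresponding abstract notion is the following.

\begin{Definition}\label{pc}
A map $f$ of a compact metric space $X$ into itself is \emph{piecewise contractive} if there are $\lambda\in(0,1)$ and finitely many disjoint open sets $X_i$, whose closures cover $X$, such that $f$ is $\lambda$-Lipschitz on each $X_i$ and discontinuous at each point of $\Delta=\bigcup_i\partial X_i$.
\end{Definition}

This class contains that of \cite[Definition 5.2]{CG}, where in addition $X\subset\mathbb R^n$ and the jumps on $\Delta$ are bounded below by a positive constant.

\subsection{Stable points and their limit sets}

Let $f$ be any map of a compact metric space $(X,d)$ into itself. We write $\omega(x)$ for the set of limits of convergent subsequences of $(f^q(x))_{q\geq0}$. It is nonempty and compact. For $E\subset X$ we put $\omega(E)=\bigcup_{x\in E}\omega(x)$. Distances to the empty set are $+\infty$.

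\begin{Definition}[\cite{CG}]
A point $x$ is \emph{stable} if for each $\nu>0$ there is $\delta>0$ such that, for all $q\geq0$, $k\geq1$ and $w\in X$,
\[
d(f^q(x),w)<\delta\quad\Longrightarrow\quad d(f^{q+k}(x),f^k(w))<\nu .
\]
The set of stable points is denoted by $S$. A \emph{limit cycle} is a periodic orbit $L$ whose basin $\{w:\omega(w)=L\}$ contains a neighborhood of $L$.
\end{Definition}

Three facts follow at once.
\begin{itemize}
\item[(a)] $f$ is continuous at every stable point (take $q=0$ and $k=1$).
\item[(b)] If $\omega(x)$ contains a limit cycle $L$, then $\omega(x)=L$, because the orbit of $x$ enters the basin of $L$.
\item[(c)] There are at most countably many limit cycles, because their basins are disjoint and have nonempty interior, and $X$ is separable.
\end{itemize}

\begin{Lemma}\label{limitset}
If $x\in S$, then $f(\omega(x))=\omega(x)$ and $\omega(x)\subset S$.
\end{Lemma}

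\begin{proof}
Given $\nu$, take $\delta$ from the stability of $x$. If $z\in\omega(x)$ and $d(z,w)<\delta$, some $f^q(x)$ is at distance less than $\delta$ from both $z$ and $w$. Therefore
\begin{equation}\label{equi}
z\in\omega(x),\ \ d(z,w)<\delta\quad\Longrightarrow\quad d(f^k(z),f^k(w))<2\nu\ \text{ for all }k\geq1 .
\end{equation}
In particular $f$ is continuous at each point of $\omega(x)$. So if $f^{q_j}(x)\to z$ with $q_j\to\infty$, then $f(z)=\lim f^{q_j+1}(x)$ lies in $\omega(x)$, and any limit point $y$ of $(f^{q_j-1}(x))_j$ lies in $\omega(x)$ and satisfies $f(y)=z$. Thus $f(\omega(x))=\omega(x)$. Now (\ref{equi}) holds along the whole orbit of any point of $\omega(x)$, so that point is stable.
\end{proof}

\subsection{Main results on the stable dynamics}

The next proposition, proved in Section \ref{proofcover}, takes the place of the construction of atoms. Again $f$ is any map of a compact metric space $X$ into itself.

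\begin{Proposition}\label{cover}
Let $\lambda\in(0,1)$ and let $K\subset X$ satisfy $f(K)=K$. If each point of $\overline K$ has a neighborhood in $X$ on which $f$ is $\lambda$-Lipschitz, then $K$ is a finite union of limit cycles.
\end{Proposition}

\begin{Theorem}\label{general}
Let $f$ be piecewise contractive. For each $x\in S$, the set $\omega(x)$ is a limit cycle contained in $S$. The number of these cycles is finite if $d(\omega(S),\Delta)>0$, and countably infinite if $d(\omega(S),\Delta)=0$.
\end{Theorem}

\begin{proof}
By (a), $S$ does not meet $\Delta$, and every point outside $\Delta$ lies in some $X_i$. By Lemma \ref{limitset}, Proposition \ref{cover} applies to $K=\omega(x)\subset S$. So $\omega(x)$ is a limit cycle by (b), and these cycles are countable by (c). If $d(\omega(S),\Delta)>0$, the proposition also applies to $K=\omega(S)$, which is then finite. Conversely, if $\omega(S)$ is finite, it is at positive distance from the closed set $\Delta$, which it does not meet.
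\end{proof}

In the same way, let $S_\eta$ be the set of stable points whose orbits stay at distance at least $\eta>0$ from $\Delta$. Taking $K=\omega(S_\eta)\subset S_\eta$ shows that $S_\eta$ is attracted by finitely many limit cycles, which is \cite[Proposition 5.9]{CG}.

For the network we allow as phase space any closed set $X\subset\Sigma$ with $\rho(X)\subset X$, for instance $\Sigma$ or $\Sigma^*$. Stability and limit cycles then refer to $\rho|_X$. This map may be continuous at a point where the volley changes. The following lemma, proved in the Appendix, deals with that case. It is not needed when $\rho|_X$ is discontinuous at all its ties.

\begin{Lemma}\label{degenerate}
Let $\bZ\in X\cap\cC_c$ and $\bU=\rho(\bZ)$. Suppose that $\rho|_X$ is continuous at $\bZ$ and at $\bU$, and that $J$ is constant on no neighborhood of $\bZ$ in $X$. Then $\{\bU\}$ is a limit cycle of $\rho|_X$.
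\end{Lemma}

\begin{Theorem}\label{network}
Assume (H1)--(H4), with at least one inhibitory neuron. Let $X\subset\Sigma$ be closed with $\rho(X)\subset X$, and let $S$ be the stable set of $\rho|_X$.

\noindent 1) For each $\V\in S$, the set $\omega(\V)$ is a limit cycle contained in $S$. There are at most countably many of these cycles.

\noindent 2) Their number is finite if $d(\omega(S),T\cap X)>0$.

\noindent 3) Their number is infinite if $d(\omega(S),T\cap X)=0$, provided that $\rho|_X$ is discontinuous at each point of $T\cap X$. This proviso holds when $X=\Sigma$ and no weight equals $-\theta$.
\end{Theorem}

\begin{proof}
By Proposition \ref{zone}, $\overline{\omega(S)}\subset\cC_c$, and $\rho|_X$ is $\lambda$-Lipschitz near any point of $X\cap\cC_c$ near which $J|_X$ is constant.

1) By Lemma \ref{limitset}, $\rho(\omega(\V))=\omega(\V)\subset S$. If $J|_X$ is constant near each point of $\omega(\V)$, this set contains a limit cycle by Proposition \ref{cover}. If not, it contains one by (a) and Lemma \ref{degenerate}. Now use (b) and (c).

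2) By Lemma \ref{ties} i), Proposition \ref{cover} applies to $K=\omega(S)$.

3) By (a), $\omega(S)$ does not meet the closed set $T\cap X$. If $\omega(S)$ were finite, their distance would be positive. The last assertion is Lemma \ref{ties} ii).
\end{proof}

Theorems \ref{sync} and \ref{network} contain Theorem \ref{main}.

\begin{Remark}
The proviso in 3) is the discontinuity property on which \cite{CG} relies (Lemma 5.1 there). To derive it from $H_{jk}\neq-\theta$ one must allow perturbations in $\Sigma$, and not only in $\Sigma^*$. For example, let $n=2$ and $H_{12}=H_{21}\leq\alpha-\theta$. Then $\Sigma^*$ consists of the three fixed points $(0,0)$, $(0,\alpha)$ and $(\alpha,0)$. All three are stable for $\rho|_{\Sigma^*}$, and the first is a tie, so the proviso cannot be dropped. Parts 1) and 2) hold for both choices of phase space, with no further condition on the weights.
\end{Remark}

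\subsection{Proof of Proposition \ref{cover}}\label{proofcover}

Since $\overline K$ is compact, the Lebesgue number lemma gives $r>0$ such that $f$ is $\lambda$-Lipschitz on the open ball $B(z,r)$ of $X$ for every $z\in K$. As $f(K)\subset K$, induction gives
\begin{equation}\label{balls}
f^k(B(z,r))\subset B(f^k(z),\lambda^kr)\qquad\text{for all }z\in K,\ k\geq0 .
\end{equation}
Cover $K$ by $N$ of these balls. Since $K=f^k(K)$, it is covered by $N$ balls of radius $\lambda^kr$ for every $k$. Hence $K$ has at most $N$ points, and $f$ permutes them. By (\ref{balls}), the basin of the cycle through $z\in K$ contains $B(z,r)$. \qed

\section{Conclusion}

Each half of the theorem of Catsigeras and Guiraud comes down to a count. For synchronization we count the spikes received by the last neuron to fire, which gives the exact size $2\lceil\theta/m\rceil-1$ from which positive weights of minimum $m$ force global synchronization. For the stable dynamics we count the balls in a cover of a limit set. This second argument applies to any map of a compact metric space that is $\lambda$-Lipschitz, for a fixed $\lambda<1$, near each of its points of continuity. It does not describe the orbits that never enter the stable set, and it does not decide whether an IF network can actually have infinitely many limit cycles.

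\section{Appendix: Proof of Lemma \ref{degenerate}}

Say that $A\subset I$ \emph{occurs} at $\V\in X$ if $\V$ is in the closure of $\{\W\in X:J(\W)=A\}$. By the continuity of $g^A$, and that of $\rho|_X$ at $\bZ$ and $\bU$,
\begin{equation}\label{agree}
g^A(\V)=\rho(\V)\qquad\text{if }\V\in\{\bZ,\bU\}\text{ and $A$ occurs at }\V .
\end{equation}
Since $I$ has finitely many subsets, $J(\W)$ occurs at $\bU$ for every $\W\in X$ close to $\bU$. As $\bU\in\cC_c$, (\ref{agree}) and Proposition \ref{zone} i) give $\|\rho(\W)-\rho(\bU)\|\leq\lambda\|\W-\bU\|$ for these $\W$. It therefore suffices to prove that $\rho(\bU)=\bU$.

Put $B=J(\bZ)$. If $B=I$, then $\bU=\mathbf 0$, which is fixed. Otherwise the leaders of $\bZ$ are all inhibitory, by Proposition \ref{zone} ii). So $B=J_0(\bZ)$, and $J(\W)=J_0(\W)\subset B$ for $\W$ near $\bZ$. By hypothesis some $A\subsetneq B$ occurs at $\bZ$. We read the equality $g^A(\bZ)=g^B(\bZ)$ coordinate by coordinate.
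\begin{itemize}
\item For $k\notin B$ we have $\sum_{j\in A}H_{jk}>\sum_{j\in B}H_{jk}$, so both sides must equal $\alpha$. Thus $\bU$ is $0$ on $B$ and $\alpha$ elsewhere, and $J(\bU)=B$.
\item For $k\in B\setminus A$ we have $\Phi_k(\bZ)=\theta$ and $g^B_k(\bZ)=0$, so $\sum_{j\in A}H_{jk}=-\theta$.
\end{itemize}
Let $\W\to\bZ$ in $X$ with $J(\W)=A$, so that $\rho(\W)\to\bU$ in $X$. The state $\rho(\W)$ vanishes on $A$. It is negative on $B\setminus A$, where $\Phi_k(\W)<\theta$, and it is eventually negative outside $B$. Hence eventually $J(\rho(\W))=A$, so $A$ occurs at $\bU$ as well. By (\ref{agree}), $g^A(\bU)=\rho(\bU)=g^B(\bU)$. The first item above, applied to $\bU$, shows that $\rho(\bU)$ is $0$ on $B$ and $\alpha$ elsewhere. Thus $\rho(\bU)=\bU$. \qed

\begin{thebibliography}{99}

\bibitem{Ca} E. Catsigeras, Dynamics of large cooperative pulsed-coupled networks, arXiv:1302.5904.

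\bibitem{CG} E. Catsigeras and P. Guiraud, Integrate and fire neural networks, piecewise contractive maps and limit cycles, \emph{J. Math. Biol.} 67 (2013), 609--655. Statement numbers refer to arXiv:1011.1525.

\bibitem{CGMU} E. Catsigeras, P. Guiraud, A. Meyroneinc and E. Ugalde, On the asymptotic properties of piecewise contracting maps, arXiv:1108.1501.

\bibitem{Ce} B. Cessac, A discrete time neural network model with spiking neurons. Rigorous results on the spontaneous dynamics, \emph{J. Math. Biol.} 56 (2008), 311--345.

\bibitem{CK} E. M. Coven and M. Keane, Every compact metric space that supports a positively expansive homeomorphism is finite, \emph{IMS Lecture Notes Monogr. Ser.} 48 (2006), 304--305.

\bibitem{Ed} M. Edelstein, On fixed and periodic points under contractive mappings, \emph{J. London Math. Soc.} 37 (1962), 74--79.

\bibitem{GT} P. Guiraud and E. Tanr\'e, Stability of synchronization under stochastic perturbations in leaky integrate and fire neural networks of finite size, arXiv:1609.07103.

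\bibitem{JL} S. Jain and C. Liverani, Piecewise contractions, arXiv:2404.02371.

\bibitem{Jin} D. Z. Jin, Fast convergence of spike sequences to periodic patterns in recurrent networks, \emph{Phys. Rev. Lett.} 89 (2002), 208102.

\bibitem{MS} R. E. Mirollo and S. H. Strogatz, Synchronization of pulse-coupled biological oscillators, \emph{SIAM J. Appl. Math.} 50 (1990), 1645--1662.

\end{thebibliography}

\end{document}
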